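\documentclass[preprint,12pt]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\cA{{\mathcal A}}
\def\cD{{\mathcal D}}
\def\cM{{\mathcal M}}
\def\cS{{\mathcal S}}
\def\cU{{\mathcal U}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\trace}{{\sf trace}}
\newcommand{\dist}{{\sf dist}}
\newcommand{\rank}{{\sf rank}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\begin{frontmatter}

\title{On the Exact Error Bound Exponent for Generic Rank-Constrained Affine Matrix Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The known explicit error bound for the set of $m\times n$ matrices of rank at most $r$ satisfying $\ell$ linear equations has an exponentially small exponent. This paper finds the true exponent when the linear map is generic and the right-hand side is arbitrary. Let $m\ge n\ge 6r$ and $d=r(m+n-r)$. Near the feasible set, the distance to it is bounded by a multiple of the constraint violation to the power $1/\theta$. As $\ell$ increases, the best $\theta$ equals $1$, then $2$, then $\ell$, then $\lfloor \ell/(\ell-d+1)\rfloor$, and finally $1$ again. The transitions occur at $r(m-n+r)$, $rm$, $d$ and $2d-2r^2$. The bounds hold for every rank and extend to the whole space. The main step applies to any closed semi-algebraic set, and more generally to any closed set definable in an o-minimal structure: for a generic linear map to $\R^\ell$, every fiber has an error bound with exponent $1/(\ell+1)$, whatever the degree and the singularities of the set.
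\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $1\le r<n\le m$, let $\cA:\R^{m\times n}\to\R^\ell$ be linear, and let $b\in\R^\ell$. The rank-constrained affine set
\begin{equation}\label{eq:S}
\cS=\{X\in\R^{m\times n}\mid \cA(X)=b,\ \rank(X)\le r\}
\end{equation}
is the solution set in low-rank matrix recovery and in many problems of signal processing and control \cite{RFP}. An algorithm that searches for a point of $\cS$ can evaluate the residual
\begin{equation}\label{eq:f}
f(X)=\sum_{i=r+1}^{n}\sigma_i^2(X)+\frac12\|\cA(X)-b\|^2,
\end{equation}
whereas the quantity of interest is $\dist(X,\cS)$. An error bound $c\cdot\dist(X,\cS)\le f(X)^\tau$ converts one into the other, and its usefulness depends on the size of $\tau$ \cite{Pang}.

Chen, Sun and Zhang \cite{CSZ} proved such a bound on compact sets with $1/\tau=4\cdot 9^{\,n(m+n-r)-1}$, building on \cite{DK,DP}. They pointed out its looseness and asked for conditions that give a practical exponent. General effective {\L}ojasiewicz inequalities cannot supply one. Their exponents are exponentially small in the number of variables \cite{BM,DK}, and for arbitrary polynomial systems this is unavoidable \cite{Kollar}.

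The best possible value, $\tau=1/2$, is known under regularity assumptions. It holds if $\cA$ is injective on matrices of rank at most $r$, which is true of a generic $\cA$ once $\ell$ is about twice the number of degrees of freedom \cite{ENP}. It also holds at transversal intersections \cite{DIL}, and hence for almost every $b$ by Sard's theorem \cite{Ioffe}. The latter statement leaves out the degenerate right-hand sides. These include the boundary of the set of feasible data and, when the system is overdetermined, all feasible data. In recovery problems one can often randomize the measurements, but one does not choose the matrix being measured. The natural question is therefore which exponent holds for \emph{almost every $\cA$ and every $b$}.

Related questions have been studied for generic projections. For smooth manifolds, Mather's transversality theorem \cite{Mather} limits the order of the corank-one singularities described by Morin \cite{Morin}. Beheshti and Eisenbud \cite{BE} bound a deformation-theoretic invariant of the finite fibers of a generic projection of a smooth projective variety. For general compact sets, H\"older continuity of the inverse is known when $\ell$ exceeds twice the dimension \cite{HK}, and with fewer measurements at almost every point \cite{BGS}. These results do not answer our question, since the rank variety is singular, the set \eqref{eq:S} may have positive dimension, and we need the distance to its real points.

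The main contribution of this paper is an exact answer in the low-rank regime. Let $d=r(m+n-r)$ and $d_2$ be the dimensions of the sets of matrices of rank at most $r$ and at most $2r$, so that $d_2=2d-2r^2$ when $2r\le n$. Define
\begin{equation}\label{eq:theta}
\theta_*=\begin{cases}
1, & \ell\le r(m-n+r),\\
2, & r(m-n+r)<\ell\le rm,\\
\ell, & rm<\ell\le d,\\
\lfloor \ell/(\ell-d+1)\rfloor, & d<\ell<d_2,\\
1, & \ell\ge d_2 .
\end{cases}
\end{equation}
Theorem~\ref{thm:global} shows that for generic $\cA$ and every feasible $b$ there is $c>0$ with
\[
c\cdot\dist(X,\cS)\le f(X)^{1/(2\theta_*)}+f(X)^{1/2}\quad\text{for all }X\in\R^{m\times n}.
\]
Theorem~\ref{thm:sharp} shows that, when $r\le n/6$, the exponent cannot be improved for any value of $\ell$. The first and last lines of \eqref{eq:theta} follow from standard dimension counts, and the three middle lines are new. They show that one additional equation, at $\ell=rm+1$, raises $\theta_*$ from $2$ to $rm+1$. They also show that oversampling by a factor $1+\epsilon$, that is, $\ell\ge(1+\epsilon)d$, gives $\theta_*\le 1+1/\epsilon$ in all dimensions. For $m=n=100$, $r=2$ and $\ell=500$, the exact generic exponent is $\tau=1/8$, compared with $1/(4\cdot9^{19799})$ in \cite{CSZ}.

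The third and fourth upper bounds come from a general principle, Theorem~\ref{thm:tame}. If the rank constraint is replaced by membership in any closed semi-algebraic set, then $\tau=1/(2\ell+2)$ is valid on compact sets for generic $\cA$ and all $b$. The proof differentiates a family of bad arcs with respect to $\cA$. Varying the projection in this way is an idea of \cite{Mather,BE}. Here we carry it out along a real arc, where it needs neither smoothness of the set nor finiteness of the fiber, and we read off the exponent from the Jordan form of an $\ell\times\ell$ matrix.

\section{Notation and Preliminaries}

Matrix spaces carry the trace inner product and the Frobenius norm, and $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values. We write $\Pi_K(x)$ for the set of points of $K$ nearest to $x$. For a subspace this is the orthogonal projection. Let $\cM$ be the set of $m\times n$ matrices of rank at most $r$, and $\Sigma_j$ the manifold of those of rank exactly $j$. If $X=UV^\top$ with $U,V$ of full column rank $j$, then $Y$ is normal to $\Sigma_j$ at $X$ if and only if $U^\top Y=0$ and $YV=0$.

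\emph{Definable} means definable in a fixed o-minimal expansion of the real field. A reader interested only in matrices may read it as ``semi-algebraic''. A property holds for \emph{generic} $A$ if it holds on a dense open definable set. The complement of such a set has measure zero. We use definable choice, curve selection, monotonicity and cell decomposition \cite{vdDM}, together with three standard consequences.
\begin{itemize}
\item A definable set is a finite union of definable $C^1$ manifolds, called strata. If the set is a cone, the strata can be taken invariant under positive dilations.
\item If $\gamma$ is definable, $\theta>0$ and $\gamma(t)=o(t^\theta)$ as $t\downarrow0$, then $\gamma'(t)=o(t^{\theta-1})$. The same holds with $O$ in place of $o$.
\item Let $\cU$ be definable, open and nonempty. If $\cU\times(0,\delta)$ is covered by finitely many definable sets, then one of them contains a smaller set of the same form, on which any given definable map is $C^1$. We call this step \emph{shrinking}.
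\end{itemize}

The following lemma is familiar from stratification theory; compare \cite{Loi}.

\begin{lemma}\label{lem:diff}
Let $g(a,t)$ be a definable map on $\cU\times(0,\delta)$ with a finite limit $g_0(a)$ as $t\downarrow0$, for each $a$. After shrinking, $g$ and $g_0$ are $C^1$, and $\partial_a g(a,t)\to\partial_a g_0(a)$ for each $a$.
\end{lemma}
\begin{proof}
We may assume that both maps are scalar and $C^1$, and then that $g_0=0$. Each partial derivative $\partial_{a_j}g(a,t)$ has a limit in $[-\infty,\infty]$. Suppose this limit is nonzero on an open set. After shrinking and possibly changing the sign of $g$, we have $\partial_{a_j}g>\epsilon>0$ on $\cU\times(0,\delta)$. Then $g(a+se_j,t)-g(a,t)\ge\epsilon s$ for a small fixed $s>0$ and all $t$, which contradicts $g_0=0$. Hence the limit vanishes for generic $a$.
\end{proof}

For a closed set $K\subset\R^N$, a matrix $A\in\R^{\ell\times N}$ and $b\in A(K)$, we extend \eqref{eq:S} and \eqref{eq:f} by
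\[
\cS=\{x\in K\mid Ax=b\},\qquad f(x)=\dist(x,K)^2+\tfrac12\|Ax-b\|^2 .
\]
By \cite[Example 8.53]{RW}, the least norm of a limiting subgradient of $f$ is
\[
m_f(x)=\min_{P\in\Pi_K(x)}\|2(x-P)+A^\top(Ax-b)\|.
\]
We say that an \emph{error bound of order $\theta$} holds if every compact set admits a constant $c>0$ for which $c\cdot\dist(x,\cS)\le f(x)^{1/(2\theta)}$ on that set. It suffices to check this near each point of $\cS$. We pass from slopes to distances by the usual Ekeland argument.

\begin{lemma}\label{lem:ekeland}
Let $\tau,\eta>0$. For every $x$ there is a point $y$ with $f(y)\le f(x)$ and $\eta\|y-x\|\le f(x)^\tau$, such that either $y\in\cS$ or $\tau f(y)^{\tau-1}m_f(y)\le\eta$.
\end{lemma}
\begin{proof}
Let $y$ minimize $f^\tau+\eta\|\cdot-x\|$. Comparison with $x$ gives the first two claims. For $P\in\Pi_K(y)$, the smooth function $f_P=\|\cdot-P\|^2+\frac12\|A\cdot-b\|^2$ majorizes $f$ and agrees with it at $y$. So $y$ also minimizes $f_P^\tau+\eta\|\cdot-x\|$. If $f(y)>0$, this gives $\|\nabla f_P^\tau(y)\|\le\eta$.
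\end{proof}

\section{Deriving the Error Bound}

We first treat a general closed definable set $K\subset\R^N$ of dimension $d\ge1$. Put
\begin{equation}\label{eq:theta0}
p=\max\{\ell-d,0\},\qquad
\theta=\begin{cases}\lfloor \ell/(p+1)\rfloor&\text{if $K$ is a cone},\\ \lfloor(\ell+1)/(p+1)\rfloor&\text{otherwise}.\end{cases}
\end{equation}
Note that $\theta\ge1$. Fix a decomposition of $K$ into strata, invariant under dilations if $K$ is a cone. For $x$ in a stratum $\Sigma$, let $T_x$ be the tangent space of $\Sigma$ and set
\[
\nu_A(x)=\min_{\|\lambda\|=1}\|\Pi_{T_x}A^\top\lambda\|.
\]
The key estimate has the form of Kuo's condition for sufficiency of jets \cite{Kuo}.

\begin{proposition}\label{prop:key}
For generic $A$, every stratum $\Sigma$ and every $x_0\in K$, there is $c>0$ such that
\begin{equation}\label{eq:key}
\|A(x-x_0)\|+\|x-x_0\|\,\nu_A(x)\ge c\|x-x_0\|^\theta\quad\text{for all }x\in\Sigma\text{ near }x_0 .
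\end{equation}
\end{proposition}
\begin{proof}
Fix $\Sigma$. The set of $A$ for which \eqref{eq:key} fails at some $x_0$ is definable. Suppose that it contains a nonempty open set $\cU$, and choose such a point $x_0=x_0(A)$ definably. The infimum of the left side of \eqref{eq:key} over $\{x\in\Sigma\mid\|x-x_0\|_\infty=t\}$ is $o(t^\theta)$ along a sequence, and hence as $t\downarrow0$ by monotonicity. Definable choice and shrinking give a $C^1$ map $x=x(A,t)\in\Sigma$ and a fixed signed coordinate vector $\xi$ such that, for each $A\in\cU$,
\begin{equation}\label{eq:arc}
\begin{gathered}
\xi^\top(x-x_0)=\|x-x_0\|_\infty=t,\\
A(x-x_0)=o(t^\theta),\qquad \nu_A(x)=o(t^{\theta-1}).
\end{gathered}
\end{equation}

We first claim that, along each of these arcs,
\begin{equation}\label{eq:sv}
\rank(A\Pi_{T_x})\le\ell-p,\qquad \sigma_{\ell-p}(A\Pi_{T_x})=o(t^{\theta-1}).
\end{equation}
If $p=0$, this is the last relation in \eqref{eq:arc}. If $p>0$, then $\dim T_x\le d=\ell-p$. Moreover, $\partial_tx\in T_x$ has norm at least $1$, and $A\,\partial_tx=o(t^{\theta-1})$. This proves \eqref{eq:sv}.

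Next, apply Lemma~\ref{lem:diff} to $x_0$, $(x-x_0)/t$ and $A(x-x_0)/t^\theta$. Write $\partial_B$ for the derivative with respect to $A$ in the direction $B$. After shrinking, we have $\partial_Bx\in T_x$ and
\begin{equation}\label{eq:var}
\partial_Bx=\partial_Bx_0+O(t),\qquad B(x-x_0)+A\,\partial_Bx-A\,\partial_Bx_0=o(t^\theta).
\end{equation}
Fix $A\in\cU$ and take $B=v\xi^\top$ with $v\in\R^\ell$, so that $B(x-x_0)=tv$. Define linear maps by $Mv=A\,\partial_Bx_0$ and $D(t)v=\partial_Bx$. The $\ell\times\ell$ matrix $M$ does not depend on $t$, the maps $D(t):\R^\ell\to T_x$ are bounded, and
\begin{equation}\label{eq:pencil}
M-tI=A\,D(t)+o(t^\theta).
\end{equation}
By \eqref{eq:sv}, the $p$ smallest singular values of $M-tI$ are $o(t^\theta)$ and the next one is $o(t^{\theta-1})$. On the other hand, a nilpotent Jordan block of $M$ of size $j$ contributes one singular value of exact order $t^j$, and all remaining singular values are bounded away from zero. Thus $M$ has $p$ nilpotent blocks of size at least $\theta+1$ and a further one of size at least $\theta$. The eigenvalue $0$ therefore has multiplicity at least
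\begin{equation}\label{eq:mult}
(p+1)(\theta+1)-1 .
\end{equation}
If $K$ is not a cone, this number exceeds $\ell$, a contradiction.

If $K$ is a cone, then \eqref{eq:mult} is at least $\ell$, so $M$ is nilpotent. In this case $x\in T_x$. For any $w\in\R^\ell$, relation \eqref{eq:pencil} remains true with $M+Ax_0w^\top$ and $D(t)+xw^\top$ in place of $M$ and $D(t)$. Hence all the matrices $M+Ax_0w^\top$ are nilpotent, and taking traces gives $Ax_0=0$. This holds for every $A\in\cU$. Differentiating it and using \eqref{eq:var}, we get
\[
Bx+A\,\partial_Bx=o(t^\theta).
\]
If $x_0(A)\ne0$ for some $A$, take $B=vx_0^\top/\|x_0\|^2$. If $x_0\equiv0$, take $B=v\xi^\top$ and divide by $t$, noting that $\partial_Bx=O(t)$. In both cases $I=A\tilde D(t)+o(1)$ with bounded maps $\tilde D(t):\R^\ell\to T_x$. This contradicts \eqref{eq:sv}.
\end{proof}

This estimate yields a gradient inequality for $f$, and with it an error bound.

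\begin{theorem}\label{thm:tame}
Let $K\subset\R^N$ be closed and definable, of dimension $d\ge1$, and let $\theta$ be given by \eqref{eq:theta0}. For generic $A\in\R^{\ell\times N}$, every $b\in A(K)$ and every $x_0\in\cS$, there is $c>0$ such that
\begin{equation}\label{eq:KL}
m_f(x)\ge c\cdot f(x)^{1-1/(2\theta)}\quad\text{for all $x$ near $x_0$}.
\end{equation}
In particular, an error bound of order $\theta\le\ell+1$ holds for every $b\in A(K)$.
\end{theorem}
\begin{proof}
Let $A$ satisfy Proposition~\ref{prop:key}, and suppose that \eqref{eq:KL} fails. By curve selection there are definable $C^1$ arcs $x(t)$ and $P(t)\in\Pi_K(x(t))$ with the following properties. We have $\|x-x_0\|=t$, the arc $P$ lies in one stratum, and the quantities
\begin{equation}\label{eq:notation}
W=x-P,\quad \mu=Ax-b,\quad G=2W+A^\top\mu,\quad \rho=f(x)^{1/2}
\end{equation}
satisfy $\rho>0$ and $\|G\|=o(\rho^{2-1/\theta})$. Since $W\perp T_P$, we have $2\rho\rho'=\langle G,x'\rangle$. As $x'$ is bounded, $(\rho^{1/\theta})'=o(1)$, and so $\rho=o(t^\theta)$. It follows that
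\[
\|P-x_0\|=t+o(t),\qquad A(P-x_0)=o(t^\theta),\qquad \|G\|=o(\rho\,t^{\theta-1}).
\]
The inequalities $2\|W\|\le\|G\|+\|A\|\|\mu\|$ and $\rho\le\|W\|+\|\mu\|$ give $\rho=O(\|\mu\|)$. Since $\Pi_{T_P}A^\top\mu=\Pi_{T_P}G$, we obtain $\nu_A(P)\le\|G\|/\|\mu\|=o(t^{\theta-1})$. Thus $P(t)$ violates \eqref{eq:key}, and \eqref{eq:KL} is proved.

Now apply Lemma~\ref{lem:ekeland} with $\tau=1/(2\theta)$ and $\eta=c\tau/2$. For $x$ close to $x_0$, the point $y$ lies where \eqref{eq:KL} holds, so $y\in\cS$. This gives the error bound.
\end{proof}

Theorem~\ref{thm:tame} gives order $\ell$ for the positive semidefinite cone, where special linear maps require exponentially large order \cite{Sturm}. It gives the same order for products of exponential cones, where special linear maps admit no H\"olderian error bound at all \cite{LLP}. Inequality \eqref{eq:KL} is also the hypothesis used in the standard convergence rate analysis of descent methods \cite{AB}.

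From now on $K=\cM$. Theorem~\ref{thm:tame} then gives the third and fourth lines of \eqref{eq:theta}. The second line uses the fact that $\cM$ is a union of linear spaces of dimension $rm$. We show that this forces enough negative curvature at every singular solution, in the spirit of the index conditions for openness in \cite[Chapter 20]{AS}.

\begin{proposition}\label{prop:two}
If $\ell\le rm$, then for generic $\cA$ an error bound of order $2$ holds for every $b\in\cA(\cM)$.
\end{proposition}
\begin{proof}
For $V\in\R^{n\times r}$ of rank $r$, define $\cA_V:\R^{m\times r}\to\R^\ell$ by $\cA_V(U)=\cA(UV^\top)$. For fixed $V$, the linear map $\cA\mapsto\cA_V$ is onto. By parametric transversality, for generic $\cA$ the map $V\mapsto\cA_V$ is transverse to each manifold of linear maps of fixed rank. Fix such an $\cA$.

Any $P\in\Pi_\cM(X)$ satisfies $\|X-P\|+\|\cA(P)-b\|=O(f(X)^{1/2})$. If $X$ ranges over a compact set, then $P=UV^\top$ with $V^\top V=I_r$ and $(U,V)$ in a compact set. It therefore suffices to prove the following local claim. If $\cA_{V_0}(U_0)=b$ and $V_0^\top V_0=I_r$, then each $(U,V)$ near $(U_0,V_0)$ is within $O(\|\cA_V(U)-b\|^{1/2})$ of a solution.

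Let $\kappa$ be the codimension of the range of $\cA_{V_0}$. Write $U=(u,x)$ with $x\in\ker\cA_{V_0}$ and $u$ in a complement. The kernel has dimension $rm-\ell+\kappa\ge\kappa$. The component of the equation $\cA_V(U)=b$ in the range of $\cA_{V_0}$ can be solved for $u$, and this changes $u$ by $O(\|\cA_V(U)-b\|)$. If $\kappa=0$, we are done. Otherwise there remain the $\kappa$ equations
\[
\Phi(w):=M(V)x-\beta(V)=0,\qquad w=(V,x),
\]
where $\beta$ is smooth and $M(V)$ is the Schur complement of the invertible block of $\cA_V$. Transversality says that $DM(V_0)$ is onto. Let $\Psi$ be a right inverse of it.

For a unit vector $\lambda\in\R^\kappa$, let $N_\lambda$ be the space of directions $h=(-\epsilon\Psi(\lambda\dot x^\top),\dot x)$ with $\dot x\in\ker\cA_{V_0}$. At $w_0=(V_0,x_0)$, the second derivative of $\lambda^\top\Phi$ along $h$ is $(-2\epsilon+O(\epsilon^2))\|\dot x\|^2$. Fix a small $\epsilon>0$. Then there is $\gamma>0$, independent of $\lambda$, such that this second derivative is at most $-2\gamma\|h\|^2$ throughout a ball around $w_0$.

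Let $w$ be close to $w_0$, and write $\Phi(w)=\rho\lambda$ with $\rho>0$ and $\|\lambda\|=1$. The requirement $D\Phi(w)h\in\R\lambda$ consists of $\kappa-1$ linear conditions. So there is a unit vector $h\in N_\lambda$ with $D\Phi(w)h=-a\lambda$ and $a\ge0$. By Taylor's formula,
\[
\Phi(w+sh)=(\rho-as)\lambda+R,\qquad \|R\|\le Cs^2,\qquad \lambda^\top R\le-\gamma s^2 .
\]
Take $s=\min\{\eta\sqrt\rho,\rho/(2a)\}$. If $s=\eta\sqrt\rho$, then $\|\Phi(w+sh)\|^2\le(1-\gamma\eta^2+C^2\eta^4)\rho^2$. Otherwise $\|\Phi(w+sh)\|\le(\frac12+C\eta^2)\rho$. For a small fixed $\eta$, a step of length at most $\eta\sqrt\rho$ thus reduces $\|\Phi\|$ by a fixed factor less than one. When this step is repeated, the total length is $O(\sqrt\rho)$. The iterates therefore stay in the ball and converge to a zero of $\Phi$, which proves the claim.
\end{proof}

The two outer ranges are standard, and the second of them is due to \cite{ENP}.

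\begin{proposition}\label{prop:one}
If $\ell\le r(m-n+r)$ or $\ell\ge d_2$, then for generic $\cA$ an error bound of order $1$ holds for every $b\in\cA(\cM)$.
\end{proposition}
\begin{proof}
The matrices of rank at most $n-r$ form a closed cone of codimension $r(m-n+r)$. In the first case, a generic $\cA^*$ is injective and its range meets this cone only at $0$. For $P\in\Pi_\cM(X)$, the matrix $X-P$ belongs to the cone. Hence $m_f\ge c\,f^{1/2}$ everywhere, and Lemma~\ref{lem:ekeland} applies. In the second case, a generic kernel contains no nonzero matrix of rank at most $2r$. Hence $\|\cA(P)-b\|\ge c\|P-\bar X\|$ for all $P\in\cM$ and $\bar X\in\cS$.
\end{proof}

The global bound in \cite{CSZ} assumes a regularity condition at infinity that forces $\cS$ to be compact. For generic $\cA$, no such assumption is needed.

\begin{lemma}\label{lem:infinity}
For generic $\cA$ and every $b\in\cA(\cM)$, there are $c,R>0$ such that $m_f(X)\ge c\cdot f(X)^{1/2}$ whenever $\|X\|\ge R$.
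\end{lemma}
\begin{proof}
By parametric transversality, for generic $\cA$ the point $0$ is a regular value of $\cA$ on each of $\Sigma_1,\dots,\Sigma_r$. Suppose the claim fails for such an $\cA$. In the notation \eqref{eq:notation}, there is then a sequence with $\|X\|\to\infty$, $\rho>0$ and $\|G\|=o(\rho)$. As before, $\rho=O(\|\mu\|)$. We have $W^\top P=0$ and $WP^\top=0$, so $\langle G,X\rangle=2\rho^2+\langle\mu,b\rangle$. This implies $\rho=o(\|X\|)$.

Along a subsequence, $P/\|P\|\to\hat X\in\cM\cap\ker\cA$ and $\mu/\|\mu\|\to\lambda$. The matrix $Y=\cA^*\lambda=-2\lim W/\|\mu\|$ satisfies $Y^\top\hat X=0$ and $Y\hat X^\top=0$. It is therefore normal to the stratum of $\hat X\neq0$, so $0$ is not a regular value on that stratum. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:global}
Let $1\le r<n\le m$ and $\ell\ge1$, and let $\theta_*$ be given by \eqref{eq:theta}. For generic $\cA$ and every $b$ with $\cS\ne\emptyset$, there is $c>0$ such that
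\[
c\cdot\dist(X,\cS)\le f(X)^{1/(2\theta_*)}+f(X)^{1/2}\quad\text{for all }X\in\R^{m\times n}.
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:tame} and Propositions~\ref{prop:two} and~\ref{prop:one}, an error bound of order $\theta_*$ holds. Take $c,R$ from Lemma~\ref{lem:infinity}, and apply Lemma~\ref{lem:ekeland} to $X$ with $\tau=1/2$ and $\eta=c/4$. This gives $Y$ with $f(Y)\le f(X)$ and $\eta\|X-Y\|\le f(X)^{1/2}$, and either $Y\in\cS$ or $\|Y\|<R$. In the second case, apply the error bound on the closed ball of radius $R$ to $Y$.
\end{proof}

\section{Showing That the Exponent Is Sharp}

We say that the order $\theta$ is \emph{attained} if there is a nonempty open set of maps $\cA$, each of which admits a feasible $b$ and a curve $X_\delta$ converging to a point of $\cS$, with
\[
\dist(X_\delta,\cS)\ge c\,\delta\quad\text{and}\quad f(X_\delta)=O(\delta^{2\theta})\qquad(\delta\downarrow0)
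\]
for some $c>0$. No smaller order can then hold for almost every $\cA$ and all $b$.

Let $X_0$ have $I_r$ in its upper left corner and zeros elsewhere. The tangent space $T$ of $\Sigma_r$ at $X_0$ consists of the matrices whose lower right $(m-r)\times(n-r)$ block vanishes. For $v\in T$, let $v'$ and $v''$ be its lower left and upper right blocks. If $Y\perp T$ has lower right block $\hat Y$, set $Q_Y(v)=\langle\hat Y,v'v''\rangle$. The Schur complement formula gives
\begin{equation}\label{eq:Q}
\langle Y,X\rangle=Q_Y(\Pi_T(X-X_0))+O(\|X-X_0\|^3)\quad\text{for $X\in\cM$ near $X_0$}.
\end{equation}
Let $\bar Y$ have ones at the positions $(m+1-j,\,r+j)$, $1\le j\le n-r$, and zeros elsewhere. Then $\bar Y\perp T$ and $\rank(\bar Y)=n-r$, so $Q_{\bar Y}$ has $r(n-r)$ positive eigenvalues.

\begin{proposition}\label{prop:lower2}
The order $2$ is attained if $r(m-n+r)<\ell\le d$. It is also attained if $2r\le n$ and $d<\ell<d_2$.
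\end{proposition}
\begin{proof}
In the first case, let the first component of $\cA$ be $\langle\bar Y,\cdot\rangle$, and choose the other $\ell-1$ components generically. Then the range of $\cA^*$ meets $\Sigma_{n-r}$ transversally at $\bar Y$, the map $\cA|_T$ has rank $\ell-1$, and $Q_{\bar Y}$ is not identically zero on $T\cap\ker\cA$. For every nearby map $\cA'$, the range of its adjoint contains some $Y'\in\Sigma_{n-r}$ near $\bar Y$. This $Y'$ is normal to $\Sigma_r$ at some $X'$ near $X_0$. The restriction of $\cA'$ to the tangent space at $X'$ again has rank $\ell-1$. By continuity, its kernel contains a vector $v$ on which the Hessian of $\langle Y',\cdot\rangle|_{\Sigma_r}$ is nonzero.

Put $b=\cA'(X')$. Since $\langle Y',\cdot\rangle$ vanishes on $\cS$, formula \eqref{eq:Q}, applied at $X'$, shows that $v$ is not in the tangent cone of $\cS$. Any smooth curve in $\Sigma_r$ leaving $X'$ with velocity $v$ has the required properties.

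In the second case, fix $v\in\Sigma_{2r}$. Since $\ell<\dim\Sigma_{2r}$, some $\cA$ annihilates $v$ and maps the tangent space of $\Sigma_{2r}$ at $v$ onto $\R^\ell$. Every nearby $\cA'$ then annihilates a matrix of rank $2r$, which we write as $U_1V_0^\top+U_0V_1^\top$ with factors having $r$ columns. Put $b=\cA'(U_0V_0^\top)$. Since $\ell>d$, we have $\nu_{\cA'}=0$. For generic $\cA'$, Proposition~\ref{prop:key} therefore shows that $U_0V_0^\top$ is isolated in $\cS$. Take $X_\delta=(U_0+\delta U_1)(V_0+\delta V_1)^\top$.
\end{proof}

For the higher orders, we construct a Morin singularity that survives perturbation of $\cA$. Most components of $\cA$ will be Taylor coefficients of normal fields along a curve in $\Sigma_r$. The next lemma provides the linear independence that this requires. A single subscript on a curve denotes a Taylor coefficient at $0$.

\begin{lemma}\label{lem:tiles}
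Let $L(s)=L_0+sL_1+\cdots$ be a polynomial family of linear maps $\R^D\to\R^e$ such that $(L_0,L_1):\R^D\to\R^{2e}$ is onto. Let $k_0,\dots,k_p$ be positive integers with sum at most $D$. Assume either {\rm(i)} $p+1\le D-2e$, or {\rm(ii)} $p=0$ and $k_0=D$. Then there are analytic germs $y^0(s),\dots,y^p(s)$ with $L(s)y^\alpha(s)=0$, whose coefficients $y^\alpha_i$ $(0\le\alpha\le p,\ 0\le i<k_\alpha)$ are linearly independent. In case {\rm(ii)}, $y^0(0)$ can be any prescribed nonzero vector of $\ker L_0$.
\end{lemma}
\begin{proof}
Choose a basis of $\R^D$ consisting of vectors $a_i,a_i'$ $(1\le i\le e)$ and $c_j$ $(1\le j\le D-2e)$ such that
\[
L_0a_i=L_1a_i'=L_0c_j=L_1c_j=0,
\]
and such that the vectors $L_1a_i=-L_0a_i'$ form a basis of $\R^e$. A prescribed nonzero vector of $\ker L_0$ can be taken as $a_1$ or as $c_1$. For small $s$, the map $L(s)$ is invertible on the span of the $a_i'$. So $L(s)y=0$ has analytic solutions
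\[
a_i+sa_i'+O(s^2)\quad\text{and}\quad c_j+O(s^2),
\]
with remainders in that span. Call these solutions tiles of length two and one, respectively.

Cover $p+1$ rows of cells, of lengths $k_0,\dots,k_p$, using each tile at most once. In case (ii), use all tiles and start with the prescribed one. In case (i), lay tiles of length two from the left until they run out or no longer fit. At most $\max\{D-2e,p+1\}=D-2e$ cells remain, and we fill them with tiles of length one.

Let $y^\alpha(s)$ be the sum of the tiles in row $\alpha$, where a tile starting at position $j\ge0$ is multiplied by $(s/\delta)^j$. Now replace $s$ by $\delta s$ and divide all $a_i'$-coordinates by $\delta$. These operations do not affect the independence of the coefficients. As $\delta\to0$, the coefficients in question then tend to distinct basis vectors. Hence they are independent for small $\delta>0$.
\end{proof}

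For the rest of this section, assume $m\ge n\ge6r$. Consider the curve $X(t)=U(t)V(t)^\top$ with
\[
U(t)=\begin{pmatrix}I_r\\ tI_r\\ t^2\tilde U(t)\end{pmatrix},\qquad
V(t)=\begin{pmatrix}I_r\\ tI_r\\ t^2\tilde V(t)\end{pmatrix}.
\]
The rows of $\tilde V$ are $t^je_1^\top$ for $0\le j<n-2r$. The matrix $\tilde U$ consists of the block $I_r$, then the rows $t^{(n-2r)j}e_1^\top$ for $1\le j<m-3r$, and a last row $w(t)e_1^\top$. The function $\langle\bar Y,X(t)\rangle$ equals $t^3w(t)$ plus a polynomial that is divisible by $t^3$ and does not involve $w$. We choose the polynomial $w$ so that
\begin{equation}\label{eq:Ybar}
\langle\bar Y,X(t)\rangle\equiv0 .
\end{equation}
Since $(m-3r)(n-2r)-d=(m-4r)(n-3r)-5r^2>0$, the curve has the following property.
\begin{itemize}
\item[(M)] The monomials $1,t,\dots,t^d$ occur as entries of $\tilde U\tilde V^\top$. The monomials $t^2,\dots,t^{d+4}$ occur as entries of the lower right $(m-r)\times(n-r)$ block of $X(t)$.
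\end{itemize}

We partition matrices into $3\times3$ blocks as in $U$ and $V$, and denote the blocks by double subscripts from $\{0,1,2\}$. Thus $X_1$ has $I_r$ in the blocks $01$ and $10$, and zeros elsewhere. Let $T'$ be the orthogonal complement of $X_0,X_1$ in $T$. For $y\in T'$, put $F(s)=\tilde U(s)^\top y_{20}$ and $H(s)=y_{02}\tilde V(s)$, and define
\[
L(s)y=\begin{pmatrix}2y_{00}+s(y_{01}+y_{10})+s^2(F+H)^\circ\\ y_{10}-y_{01}+s(F-H)\\ \trace(F+H)\end{pmatrix},
\]
where $^\circ$ denotes the traceless part. The first component is traceless, so the target has dimension $e=2r^2$.

The map $(L_0,L_1)$ is onto. Indeed, the first two components of $L_0$ and the first component of $L_1$ are prescribed freely by $y_{00},y_{01},y_{10}$. The remaining components are $\trace(F_0+H_0)$, $F_0-H_0$ and $\trace(F_1+H_1)$. Here $\trace(H_0)$ and $\trace(H_1)$ are two different entries of $y_{02}$. Taking $y_{20}$ supported in its first $r$ rows gives $F_1=0$ and makes $F_0$ arbitrary. So these components can be prescribed as well.

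Define $\bar y\in T'$ by $\bar y_{02}=-\bar Y_{12}$ and $\bar y_{20}=-\bar Y_{21}$, with all other blocks zero. Then $\bar y\ne0$. The coefficient of $t^3$ in \eqref{eq:Ybar} gives $L_0\bar y=0$. Since $\bar Y_{11}=0$, we also have
\begin{equation}\label{eq:polar}
Q_{\bar Y}(v+aX_0+a'X_1)=Q_{\bar Y}(v)-a'\langle\bar y,v\rangle\qquad(v\in T,\ a,a'\in\R).
\end{equation}
A \emph{normal field} is an analytic germ $Y(s)$ that is normal to $\Sigma_r$ at $X(s)$.

\begin{lemma}\label{lem:normal}
Let $2\le k<d$.
\begin{itemize}
\item[\rm(i)] Let $y(s)\in T'$ be analytic with $L(s)y(s)=0$. There is a normal field $Y$ with $\Pi_TY(s)=s\,y(s)$ such that $\langle Y(s),X(t)\rangle$ is divisible by $t^{k+1}(t-s)^2$. If $y(0)=\bar y$, one can take $Y(0)=\bar Y$.
\item[\rm(ii)] There is a normal field $Y^*$ with
\[
\langle Y^*(s),X(t)\rangle\equiv t^{k+1}-(k+1)s^kt+ks^{k+1}\pmod{t^{k+2}}.
\]
\end{itemize}
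\end{lemma}
\begin{proof}
(i) Given an analytic $\Lambda(s)$, define $Y$ by $\Pi_TY=sy$ and
\begin{align*}
Y_{22}&=\Lambda, & Y_{12}&=-y_{02}-s\tilde U^\top\Lambda,\\
Y_{21}&=-y_{20}-s\Lambda\tilde V, & Y_{11}&=-y_{01}-s\tilde U^\top Y_{21},
\end{align*}
with everything evaluated at $s$. The equation $L(s)y=0$ gives
\[
y_{00}+sy_{10}+s^2F=0,\qquad y_{00}+sy_{01}+s^2H=0 .
\]
By substitution, $U^\top Y=0$ and the blocks $0$ and $2$ of $YV$ vanish. Block $1$ vanishes as well, because $U^\top YV=0$. So $Y$ is a normal field.

As a polynomial in $t$, the function $\langle Y(s),X(t)\rangle$ has a double zero at $t=s$ by normality. It has a double zero at $t=0$ because $y\in T'$. We may thus write it as $t^2(t-s)^2\chi(s,t)$. Adding $\Delta(s)$ to $\Lambda$ adds $\langle\Delta(s),\Gamma(s,t)\rangle$ to $\chi$, where
\[
\Gamma(s,t)=\frac{t\tilde U(t)-s\tilde U(s)}{t-s}\left(\frac{t\tilde V(t)-s\tilde V(s)}{t-s}\right)^{\!\top}.
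\]
We have $\Gamma(0,t)=\tilde U(t)\tilde V(t)^\top$. By (M), the linear map $\Delta\mapsto\langle\Delta,\Gamma(s,\cdot)\rangle\bmod t^{k-1}$ is onto at $s=0$, so it has a right inverse analytic in $s$. Start from $\Lambda=\bar Y_{22}$ and use this right inverse to make $\chi$ divisible by $t^{k-1}$. If $y(0)=\bar y$, then initially $Y(0)=\bar Y$, and $\chi(0,\cdot)=0$ by \eqref{eq:Ybar}. The correction then vanishes at $s=0$.

(ii) Let $B(s)$ and $C(s)$ be $U(s)$ and $V(s)$ with their first $r$ rows removed. For any analytic $\Delta$, the field $Y^*=(-B,\ I)^\top\Delta\,(-C,\ I)$ is normal, and
\[
\langle Y^*(s),X(t)\rangle=\big\langle\Delta(s),(B(t)-B(s))(C(t)-C(s))^\top\big\rangle .
\]
By the second part of (M) and the same argument as above, the right side can be made equal, modulo $t^{k+2}$, to any polynomial multiple of $(t-s)^2$. The polynomial in the statement is such a multiple.
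\end{proof}

\begin{proposition}\label{prop:morin}
Let $m\ge n\ge6r$ and $\ell>rm$. Put $p=\max\{\ell-d,0\}$ and $\theta=\lfloor\ell/(p+1)\rfloor$. If $\theta\ge3$, then the order $\theta$ is attained.
\end{proposition}
\begin{proof}
Put $k=\theta-1$ and $q=\max\{d-\ell,0\}$. Let $k_0=k-1$ and $k_\alpha=k$ for $1\le\alpha\le p$. Then $2\le k<d$, and
\begin{equation}\label{eq:count}
\sum_{\alpha=0}^p k_\alpha=(p+1)k-1\le\ell-p-2=d-q-2=:D,
\end{equation}
with equality if $p=0$.

\emph{Step 1: a positive subspace.} The form $Q_{\bar Y}$ has at least $r(n-r)-1$ positive eigenvalues on the hyperplane $T\cap\bar y^\perp$. By \eqref{eq:polar}, the same is true on $T'\cap\bar y^\perp$, which has dimension $d-3$. Since $\ell>rm$, we have $q\le r(n-r)-1$. So $Q_{\bar Y}$ is positive definite on some $q$-dimensional subspace $E\subset T'\cap\bar y^\perp$.

Let $J$ be the orthogonal complement of $\ker(L_0,L_1)$ in $T'$. It has dimension $4r^2$. Since $\min\{\ell,d\}\ge6r^2+1$, we have $q+4r^2\le d-3$. After a small perturbation of $E$ inside $T'\cap\bar y^\perp$, we may therefore assume $E\cap J=\{0\}$. Then $(L_0,L_1)$ is still onto when restricted to $\cD=T'\cap E^\perp$. This space has dimension $D$ and contains $\bar y$.

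\emph{Step 2: the linear map.} Apply Lemma~\ref{lem:tiles} on $\cD$. If $p=0$, use case (ii) with $y^0(0)=\bar y$. If $p>0$, case (i) applies, because $d\ge11r^2$ and \eqref{eq:count} give $p+1\le(d-1)/2\le D-4r^2$. Lemma~\ref{lem:normal}(i) turns the germs $y^\alpha$ into normal fields $Y^\alpha$, with $Y^0(0)=\bar Y$ if $p=0$.

The vectors $\Pi_TY^\alpha_i=y^\alpha_{i-1}$, for $1\le i\le k_\alpha$, are linearly independent. Complete them to a basis of $\cD\oplus\R X_0$. This space is the orthogonal complement of $E\oplus\R X_1$ in $T$ and has dimension $\ell-p-1$. By (M), we can add a matrix orthogonal to $T$ to each new basis vector so that the resulting matrices $Z_j$ are orthogonal to $X_1,\dots,X_k$.

Now replace $Y^0$ by $Y^0+\epsilon Y^*$, with a small $\epsilon>0$ to be fixed below. Define $\cA=(G,u)$, where
\[
G^\alpha(X)=\langle Y^\alpha_0,X\rangle\quad(0\le\alpha\le p),
\]
and $u$ consists of the functionals $u_{\alpha i}=\langle Y^\alpha_i,\cdot\rangle$ for $1\le i\le k_\alpha$, together with the $\langle Z_j,\cdot\rangle$. There are $\ell$ components in total. With $\bar u=u(X_0)$, Lemma~\ref{lem:normal} gives
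\begin{equation}\label{eq:contact}
u(X(t))=\bar u+O(t^{k+1}),\qquad G^\alpha(X(t))=\epsilon\,\delta_{\alpha0}\,t^{k+1}+O(t^{k+2}),
\end{equation}
where $\delta_{\alpha\beta}$ is the Kronecker symbol.

\emph{Step 3: the local form.} Define functions on $\Sigma_r$ by $t=\langle X,X_1\rangle/(2r)$ and $z=\Pi_E(X-X(t))$. On the curve $X(\cdot)$, the function $t$ is the parameter and $z=0$. For $\epsilon=0$, the triple $(u,t,z)$ is a coordinate system near $X_0$, and the $z$-directions span $E$. If $q>0$, then $p=0$, and $\partial_z^2G^0$ is positive definite at $X_0$ by \eqref{eq:Q}. Fix $\epsilon>0$ so small that $(u,t,z)$ is still a coordinate system and this definiteness persists.

Normality of $Y^\alpha(t)$ says that
\[
dG^\alpha+\sum_{i=1}^{k_\alpha}t^i\,du_{\alpha i}=O(t^{k_\alpha+1})
\]
on the tangent space at $X(t)$. By \eqref{eq:contact}, the same holds at the point $(\bar u,t,0)$. Since $dG^\alpha$ vanishes at $X_0$, the expansion of $G^\alpha$ in \eqref{eq:contact} also holds at $(\bar u,t,0)$.

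If $q=0$, put $g=G$. If $q>0$, let $z(u,t)$ be the minimizer of $G^0(u,t,\cdot)$ near $0$, and put $g(u,t)=G(u,t,z(u,t))$. In that case $\partial_zG^0(\bar u,t,0)=O(t^k)$, so $z(\bar u,t)=O(t^k)$. At $u=\bar u$, passing from $G(u,t,0)$ to $g$ therefore changes the value by $O(t^{2k})$ and the $u$-derivative by $O(t^k)$. As $2k\ge k+2$, in both cases
\begin{equation}\label{eq:g}
\begin{aligned}
g^\alpha(\bar u,t)&=\epsilon\,\delta_{\alpha0}\,t^{k+1}+O(t^{k+2}),\\
\partial_{u_{\beta i}}g^\alpha(\bar u,t)&=-\delta_{\alpha\beta}\,t^i+O(t^{k_\alpha+1}).
\end{aligned}
\end{equation}

\emph{Step 4: persistence.} Consider the $(p+1)k$ equations
\begin{equation}\label{eq:system}
\partial_t^jg^\alpha(u,t)=0\qquad(0\le\alpha\le p,\ 1\le j\le k).
\end{equation}
By \eqref{eq:g}, they hold at $(\bar u,0)$, and their Jacobian in the $(p+1)k$ variables $u_{\beta i},t$ is invertible there. Indeed, the $t$-column has exactly one nonzero entry, in the row $(\alpha,j)=(0,k)$. Deleting that row and column leaves a diagonal matrix with entries $-j!$.

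For $\cA'$ near $\cA$, define the coordinates $(u,t,z)$ and the function $g$ in the same way from the components of $\cA'$. They depend smoothly on $\cA'$. By the implicit function theorem, \eqref{eq:system} has a solution $(u',t')$ near $(\bar u,0)$, and $\partial_t^{k+1}g^0(u',t')>0$.

Put $b=(g(u',t'),u')$. Let $X_\delta\in\Sigma_r$ be the point with $u=u'$, $t=t'+\delta$ and, if $q>0$, $z=z(u,t)$. By \eqref{eq:system}, $f(X_\delta)=O(\delta^{2k+2})$. Every point of $\cS$ sufficiently close to $\lim_{\delta\to0}X_\delta$ has $u=u'$ and $g^0(u',t)\le G^0=g^0(u',t')$, which forces $t\le t'$. Since $t$ is a linear function of $X$, it follows that $\dist(X_\delta,\cS)\ge c\,\delta$. So the order $k+1=\theta$ is attained.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $m\ge n\ge6r$ and $\ell\ge1$. Then $\theta_*$ in \eqref{eq:theta} is the least $\theta$ such that, for almost every $\cA$, an error bound of order $\theta$ holds for every feasible $b$.
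\end{theorem}
\begin{proof}
The order $\theta_*$ is valid by Theorem~\ref{thm:global}. No order below $1$ is ever valid, since $f=O(\dist(\cdot,\cS)^2)$ and $\cS$ has empty interior. If $\theta_*=2$, this order is attained by Proposition~\ref{prop:lower2}. If $\theta_*\ge3$, it is attained by Proposition~\ref{prop:morin}.
\end{proof}

Some restriction on $r$ is necessary in Theorem~\ref{thm:sharp}. If $m=n=r+1$ and $\ell=d=n^2-1$, then for generic $\cA$ the set $\cS$ is the zero set of a polynomial of degree $n$ on a line. An error bound of order $n<\ell$ then holds.

\section{Conclusion}

Genericity of the linear map alone gives the rank-constrained affine set a global error bound, for every right-hand side, whose local order is at most the number of equations. For $r\le n/6$ we found the exact order for every number of equations. The underlying argument applies to all closed definable sets. Three questions remain open. The exact order for $r>n/6$ is not determined in the range $rm<\ell<d_2$. The constant $c$ depends on $\cA$ and $b$, and we have not estimated it. Finally, the proof perturbs all measurements by multiples of one common functional, so it does not cover structured families such as rank-one measurements.

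\begin{thebibliography}{99}

\bibitem{AS} A. A. Agrachev, Yu. L. Sachkov, Control Theory from the Geometric Viewpoint, Springer, 2004.

\bibitem{AB} H. Attouch, J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, Math. Program. 116 (2009) 5--16.

\bibitem{BGS} K. Bara\'nski, Y. Gutman, A. \'Spiewak, Regularity of almost-surely injective projections in Euclidean spaces, arXiv:2301.11918.

\bibitem{BM} S. Basu, A. Mohammad-Nezhad, Improved effective {\L}ojasiewicz inequality and applications, Forum Math. Sigma 12 (2024).

\bibitem{BE} R. Beheshti, D. Eisenbud, Fibers of generic projections, Compos. Math. 146 (2010) 435--456.

\bibitem{CSZ} R. Chen, D. Sun, L. Zhang, On error bounds for rank-constrained affine matrix sets, arXiv:2510.01709.

\bibitem{DK} D. D'Acunto, K. Kurdyka, Explicit bounds for the {\L}ojasiewicz exponent in the gradient inequality for polynomials, Ann. Polon. Math. 87 (2005) 51--61.

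\bibitem{DP} S. T. Dinh, T. S. Pham, {\L}ojasiewicz inequalities with explicit exponent for smallest singular value functions, J. Complexity 41 (2017) 58--71.

\bibitem{vdDM} L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996) 497--540.

\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis, Transversality and alternating projections for nonconvex sets, Found. Comput. Math. 15 (2015) 1637--1651.

\bibitem{ENP} Y. C. Eldar, D. Needell, Y. Plan, Unicity conditions for low-rank matrix recovery, arXiv:1103.5479.

\bibitem{HK} B. R. Hunt, V. Yu. Kaloshin, Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces, Nonlinearity 12 (1999) 1263--1275.

\bibitem{Ioffe} A. D. Ioffe, A Sard theorem for tame set-valued mappings, J. Math. Anal. Appl. 335 (2007) 882--901.

\bibitem{Kollar} J. Koll\'ar, An effective {\L}ojasiewicz inequality for real polynomials, Period. Math. Hungar. 38 (1999) 213--221.

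\bibitem{Kuo} T.-C. Kuo, Characterizations of $v$-sufficiency of jets, Topology 11 (1972) 115--131.

\bibitem{LLP} S. B. Lindstrom, B. F. Louren\c{c}o, T. K. Pong, Error bounds, facial residual functions and applications to the exponential cone, Math. Program. 200 (2023) 229--278.

\bibitem{Loi} T. L. Loi, Verdier and strict Thom stratifications in o-minimal structures, Illinois J. Math. 42 (1998) 347--356.

\bibitem{Mather} J. N. Mather, Generic projections, Ann. of Math. 98 (1973) 226--245.

\bibitem{Morin} B. Morin, Formes canoniques des singularit\'es d'une application diff\'erentiable, C. R. Acad. Sci. Paris 260 (1965) 5662--5665, 6503--6506.

\bibitem{Pang} J.-S. Pang, Error bounds in mathematical programming, Math. Program. 79 (1997) 299--332.

\bibitem{RFP} B. Recht, M. Fazel, P. A. Parrilo, Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization, SIAM Rev. 52 (2010) 471--501.

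\bibitem{RW} R. T. Rockafellar, R. J.-B. Wets, Variational Analysis, Springer, 1998.

\bibitem{Sturm} J. F. Sturm, Error bounds for linear matrix inequalities, SIAM J. Optim. 10 (2000) 1228--1248.

\end{thebibliography}

\end{document}
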